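# Separation capacity of linear reservoirs with few one-way links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse of the dominance ratio of a linear reservoir is the effective number of directions along which it separates input time series. Boutaib showed that symmetric and i.i.d. Gaussian reservoirs behave very differently in this respect. We ask how much symmetry must be broken to separate a given number of directions.

For a time horizon $T$, we prove that a symmetric reservoir of any dimension, modified by $m\le T$ one-way links, separates at best
$$\frac2\pi(m+1)\log\frac{T+1}{m+1}+O(m+1)$$
directions, and that this value is attained. If the connectivity matrix must be a contraction and $2m\le T$, the optimum is instead
$$\frac1\pi\log (T+1)+2m+O(\log(m+2)).$$
A link is therefore worth two directions in a contractive reservoir, and about $\frac2\pi\log T$ directions once the operator norm may exceed one by any fixed amount. We also find the dependence on the strength of the links, and the best dominance ratio among all symmetric random reservoirs. One of our tools is a sharp trace inequality for Lyapunov equations with indefinite right-hand side.

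## 1. Introduction

### 1.1. Symmetry in reservoir computing

A linear reservoir with connectivity matrix $W\in\mathbb R^{N\times N}$ and pre-processing vector $u\in\mathbb R^N$ maps a scalar time series $(x_t)_{0\le t\le T}$ to the state $\sum_{t=0}^T W^tu\,x_{T-t}$. Boutaib [Bo] observed that expected squared distances between states are governed by the generalised matrix of moments
$$B_{T,N}=\big(\mathbb E\langle W^su,W^tu\rangle\big)_{0\le s,t\le T}.$$
He measured the quality of separation by the dominance ratio $r_{T,N}=\lambda_{\max}(B_{T,N})/\operatorname{tr}B_{T,N}$.

For symmetric Gaussian matrices, this ratio tends to $1$ as $T\to\infty$. For i.i.d. Gaussian entries of variance $1/N$, it tends to the ideal value $1/(T+1)$ as $N\to\infty$. The experiments in [Bo] and [RZS] also favour asymmetric connectivity.

### 1.2. Known results and current limitations

When $W$ is symmetric, $B_{T,N}$ is a positive semi-definite Hankel matrix. Such matrices are exponentially ill-conditioned [Be]. Beckermann and Townsend [BT] bounded all their eigenvalues using Zolotarev numbers, and their bounds give $1/r_{T,N}=O(\log T)$. Kapralov, Musco and Sheth [KMS] constructed examples with order $\log T$ eigenvalues comparable to the largest. The order of magnitude is thus known in the symmetric case.

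The displacement rank argument of [BT] also applies to a rank $m$ perturbation of a symmetric matrix, and gives the upper bound $O((m+1)\log T)$. It does not identify the optimal constant, and it treats contractions like all other matrices. We shall see that for contractions even this order of magnitude is not attained.

For a different quantity, the Fisher memory of a noisy network, Ganguli, Huh and Sompolinsky [GHS] showed that large values require non-normal amplification. Our results have a similar flavour, with asymmetry as the limited resource.

### 1.3. Understanding asymmetry through one-way links

The two Gaussian models of [Bo] lie at opposite extremes: either every connection is reciprocal or none is. We consider the range between them.

> Start from any symmetric reservoir and add $m$ one-way links. How small can the dominance ratio be made?

The dimension, the weights and the pre-processing vector may all be optimised. To our knowledge, this question has not been considered before.

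### 1.4. Contributions and organisation of the paper

We answer the question with sharp constants, both with and without the constraint $\|W\|\le1$.

**Section 2** sets up the problem. **Subsection 3.1** proves the trace inequality for Lyapunov equations (Theorem 3). **Subsection 3.2** treats unrestricted reservoirs. With $m$ links of strength at most $\varepsilon\le1$, the optimal value of $1/r_{T,N}$ is
$$\frac2\pi\Big(\log T+m\log\Big(1+\frac{\varepsilon T}{m}\Big)\Big)+O\big(1+\min(m,\varepsilon T)\big)$$
(Theorem 10). **Subsection 3.3** proves the additive law $\frac1\pi\log T+2m$ for contractions (Theorem 13).

In **Subsection 3.4**, we deduce that bounding the operator norm by one is far more restrictive than bounding the spectral radius by one. We also show that the smallest dominance ratio of a symmetric random reservoir is asymptotic to $\pi/(2\log T)$. **Section 4** lists some open problems.

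## 2. Notations and general remarks

Throughout, $T\ge1$ and $n=T+1$, and $e_0,\dots,e_T$ is the canonical basis of $\mathbb C^n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the sum of the singular values. For a square matrix $Z$, we set $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/(2i)$. The entrywise product is denoted by $\circ$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

A *reservoir* is a real pair $(W,u)$ of any finite dimension, with $u\neq0$. Its Krylov matrix, Gram matrix and *effective dimension* are
$$K=[u,Wu,\dots,W^{n-1}u],\qquad G=K^\top K,\qquad d_T(W,u)=\frac{\operatorname{tr}G}{\lambda_{\max}(G)}.$$
Thus $d_T=1/r_{T,N}$ for deterministic $W$. Random reservoirs are treated in Subsection 3.4.

**Definition 1.** Let $A=(W-W^\top)/2$. The reservoir has *at most $m$ links* if $\operatorname{rank}A\le2m$, and the *strength* of its links is $\|A\|$. For $\varepsilon\in(0,\infty]$, put
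$$D(T,m,\varepsilon)=\sup\{d_T(W,u):\operatorname{rank}A\le2m,\ \|A\|\le\varepsilon\},$$
$$D_{\mathrm c}(T,m)=\sup\{d_T(W,u):\operatorname{rank}A\le2m,\ \|W\|\le1\}.$$

**Remark 2.** Changing $m$ entries of a symmetric matrix produces at most $m$ links. Conversely, by the normal form of antisymmetric matrices, every reservoir with at most $m$ links arises in this way in some orthonormal basis. Requiring $u=(1,\dots,1)^\top$, as in [Bo], changes neither supremum, since we may rotate the state space and rescale $u$.

Under direct sums of reservoirs, Gram matrices and numbers of links add, while $\|W\|$ and $\|A\|$ are the maxima over the summands.

Let $P$ be the cyclic shift, $Pe_t=e_{t+1\bmod n}$. For $\theta\in\frac{2\pi}n\mathbb Z$ modulo $2\pi$, the vectors $f_\theta=n^{-1/2}(e^{-it\theta})_{0\le t\le T}$ form an orthonormal basis, with
$$Pf_\theta=e^{i\theta}f_\theta,\qquad \overline{f_\theta}=f_{-\theta}.$$
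Let $\mathcal F$ be the set of these frequencies lying in $(0,\pi)$. For $\theta\in\mathcal F$, put
$$\lambda_\theta=-ie^{i\theta},\qquad x_\theta=\log\tan(\theta/2),$$
so that $\operatorname{Re}\lambda_\theta=\sin\theta=\operatorname{sech}x_\theta$. Finally, let $\phi(x)=\operatorname{sech}(x/2)$. This function is positive definite and has integral $2\pi$.

## 3. Optimal quality of separation

### 3.1. Generalities

Let $\Lambda=\operatorname{diag}(\lambda_j)$ with $\operatorname{Re}\lambda_j>0$, and define
$$\kappa_{jk}=\frac{2\sqrt{\operatorname{Re}\lambda_j\operatorname{Re}\lambda_k}}{\overline{\lambda_j}+\lambda_k}.$$
This is the Gram matrix of the normalised functions $e^{-\lambda_jt}$ in $L^2(0,\infty)$. It is positive definite when the $\lambda_j$ are distinct.

Call weights $w_j\ge0$ *admissible* if $(\sqrt{w_jw_k}\,\kappa_{jk})\le I$. Let $\gamma(\Lambda)$ be the largest total mass of admissible weights.

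**Theorem 3.** *Let $G\le I$ be Hermitian. If $\Lambda^*G+G\Lambda$ has at most $\nu$ positive eigenvalues, then*
$$\operatorname{tr}G\le\nu\,\gamma(\Lambda).$$

*Proof.* The map $Y\mapsto\kappa\circ Y$ is a trace-preserving linear bijection of the Hermitian matrices. With $R=\operatorname{Re}\Lambda$,
$$\Lambda^*(\kappa\circ Y)+(\kappa\circ Y)\Lambda=2R^{1/2}YR^{1/2}.\tag{1}$$
Write $G=\kappa\circ Y_0$. By (1), $Y_0$ is non-positive on a subspace of codimension at most $\nu$. Let the columns of $V$ be an orthonormal basis of this subspace, and consider the semi-definite programme
$$\text{maximise }\operatorname{tr}Y\quad\text{subject to}\quad\kappa\circ Y\le I,\qquad V^*YV\le0.$$
A maximiser $Y_*$ exists, because the conditions $\kappa\circ Y\le I$ and $\operatorname{tr}Y\ge\operatorname{tr}Y_0$ define a compact set. Put $G_*=\kappa\circ Y_*$.

The matrix $Y=-I$ is strictly feasible. Strong duality therefore provides $F,Z\ge0$ with
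$$\overline\kappa\circ F+VZV^*=I,\qquad\operatorname{tr}F=\operatorname{tr}Y_*,\qquad(I-G_*)F=0.$$
If $y\ne0$ lies in the range of $F$, then $G_*y=y$, and so
$$y^*(\Lambda^*G_*+G_*\Lambda)y=2y^*Ry>0.$$
By (1) and feasibility, this form has at most $\nu$ positive eigenvalues. Hence $\operatorname{rank}F\le\nu$.

Write $F=\sum_{l=1}^\nu y_ly_l^*$. The matrices $\overline\kappa\circ(y_ly_l^*)$ are positive semi-definite and their sum is at most $I$. Thus the squared moduli of the entries of each $y_l$ are admissible weights, and
$$\operatorname{tr}G\le\operatorname{tr}F=\sum_l\|y_l\|^2\le\nu\gamma(\Lambda).\qquad\square$$

The number of negative eigenvalues plays no role. The factor $\nu$ is optimal, as one sees by taking $\nu$ copies of $\Lambda$ and of an extremal matrix $(\sqrt{w_jw_k}\,\kappa_{jk})$.

For the points $\lambda_\theta$, a direct computation gives
$$\kappa_{\theta\theta'}=e^{i(\theta-\theta')/2}\frac{\sqrt{\sin\theta\sin\theta'}}{\sin\frac{\theta+\theta'}2}=e^{i(\theta-\theta')/2}\phi(x_\theta-x_{\theta'}).\tag{2}$$
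The phases do not affect admissibility.

**Lemma 4.** *If $(w_\theta)$ is admissible for $(\lambda_\theta)$ and $\mathcal I$ is an interval of length $L$, then*
$$\sum_{x_\theta\in\mathcal I}w_\theta\le\frac L{2\pi}+2.$$

*Proof.* Translate so that $\mathcal I\subset[0,L]$. Let $\omega=\sum_{x_\theta\in\mathcal I}w_\theta\delta_{x_\theta}$, with mass $|\omega|$. Define the positive semi-definite form
$$\mathcal E(\mu,\mu')=\iint\phi(x-y)\,d\mu(x)\,d\mu'(y).$$
Testing admissibility on the vector $(\sqrt{w_\theta})_{x_\theta\in\mathcal I}$ gives $\mathcal E(\omega,\omega)\le|\omega|$.

Take $\mu=\frac1{2\pi}\mathbf 1_{[0,L]}dx+\frac12(\delta_0+\delta_L)$. For $x\ge0$ we have $\int_x^\infty\phi=2\arcsin\phi(x)$. Hence, on $[0,L]$,
$$(\phi*\mu)(x)=1+\psi(x)+\psi(L-x),\qquad\psi=\frac\phi2-\frac{\arcsin\phi}\pi.$$
Since $0\le\psi\le\phi/2$ and $\psi(0)=0$, we obtain $\mathcal E(\omega,\mu)\ge|\omega|$ and $\mathcal E(\mu,\mu)\le\frac L{2\pi}+\frac12+\frac32$. The Cauchy–Schwarz inequality now gives $|\omega|^2\le|\omega|\,\mathcal E(\mu,\mu)$. $\square$

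Our constructions use the following form of the classical Schur test.

**Lemma 5.** *Let $\omega$ be a finite measure and $(v_s)$ a bounded measurable family of vectors. Let $R$ be measurable, bounded and bounded away from zero, with $R(s)\ge\int|\langle v_s,v_{s'}\rangle|\,d\omega(s')$. Then*
$$\int\frac{v_sv_s^*}{R(s)}\,d\omega(s)\le I.$$

*Proof.* The inequality $2|h(s)h(s')|\le|h(s)|^2+|h(s')|^2$ shows that $h\mapsto\int h(s)v_s\,d\omega(s)$ is a contraction from $L^2(R\,d\omega)$. Its adjoint $y\mapsto v_s^*y/R(s)$ is then a contraction too, which is the claim. $\square$

### 3.2. The unrestricted case

We first bound the contribution of each frequency band to the trace. The idea of comparing $W$ with a cyclic shift comes from the displacement approach of [BT]. For $\mathcal I\subset[0,1]$, write
$$\mathcal M(\mathcal I)=\sum_{|\sin\theta|\in\mathcal I}f_\theta^*Gf_\theta,$$
where the sum runs over all $n$ frequencies.

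**Lemma 6.** *Suppose that the Gram matrix of a reservoir satisfies $G\le I$, and let $0<\sigma\le\sigma'\le1$.*

1. *$\mathcal M([0,\sigma])\le n\sigma+2$.*
2. *If $\operatorname{rank}A\le2m$, then $\mathcal M([\sigma,\sigma'])\le(m+1)\big(\frac2\pi\log\frac{\sigma'}\sigma+C\big)$.*
3. *If $\|A\|\le\varepsilon\le\sigma/2$, then $\mathcal M([\sigma,1])\le\frac2\pi\log\frac1\sigma+C$.*

*Proof.* The first bound follows by counting frequencies. For the others, $\theta$ and $-\theta$ contribute equally because $G$ is real. We may therefore work in $\mathcal F$ and double the result.

If $y\in\mathbb C^n$ and $y_T=0$, then $KPy=WKy$. Consequently,
$$y^*\operatorname{Re}\big(G(-iP)\big)y=(Ky)^*(A/i)(Ky)\qquad\text{whenever }y_T=0.\tag{3}$$
If $\operatorname{rank}A\le2m$, then $A/i$ has at most $m$ positive eigenvalues. By (3), $\operatorname{Re}(G(-iP))$ has at most $m+1$.

Compress to the span of the $f_\theta$ with $\theta\in\mathcal F$ and $\sigma\le\sin\theta\le\sigma'$. This subspace reduces $P$, so Theorem 3 applies with $\Lambda=\operatorname{diag}(\lambda_\theta)$ and $\nu=m+1$. The points $x_\theta$ lie in two intervals of length at most $\log(2\sigma'/\sigma)$. Lemma 4 gives the second bound.

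If $\|A\|\le\varepsilon$, then (3) shows that $\operatorname{Re}(G(-iP-\varepsilon I))$ has at most one positive eigenvalue. Theorem 3 gives
$$\mathcal M([\sigma,1])\le2\gamma\big(\operatorname{diag}(\lambda_\theta-\varepsilon)\big),$$
where $\theta\in\mathcal F$ and $\sin\theta\ge\sigma$.

Let $w$ be admissible for these shifted points, and put $w'_\theta=w_\theta(1-\varepsilon/\sin\theta)$. With $z=\overline{\lambda_\theta}+\lambda_{\theta'}$, the kernel
$$\frac1{z-2\varepsilon}-\frac1z=\int_0^\infty e^{-zt}(e^{2\varepsilon t}-1)\,dt$$
is positive semi-definite. Hence $w'$ is admissible for the unshifted points.

Define $x_*\ge0$ by $\operatorname{sech}x_*=\sigma$. Then $|x_\theta|\le x_*\le\log(2/\sigma)$ and
$$w_\theta-w'_\theta\le\frac{\sigma}{\sin\theta}\,w'_\theta\le2e^{|x_\theta|-x_*}w'_\theta.$$
Applying Lemma 4 to $[-x_*,x_*]$ and to unit intervals gives $\sum w_\theta\le x_*/\pi+C$. $\square$

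We now construct reservoirs that attain these bounds. The first component is symmetric and leaves room at a prescribed set of frequencies.

**Lemma 7.** *Let $\delta\in[0,1]$, $\Theta\subset\mathcal F$ and $\eta=\sum_{\theta\in\Theta}(n\sin\theta)^{-1/2}$. There exist a diagonal reservoir with $\|W\|\le1+\delta$ and Gram matrix $H$, and numbers $c_\theta\in(0,1]$, such that*
$$H+\sum_{\theta\in\Theta}c_\theta\big(f_\theta f_\theta^*+f_{-\theta}f_{-\theta}^*\big)\le I,\qquad\sum_{\theta\in\Theta}(1-c_\theta)\le C\eta,$$
$$\operatorname{tr}H\ge\frac1\pi\log n+\frac1\pi\log(1+\delta n)-C(1+\eta).$$

*Proof.* For $a=\tanh(x/2)$, let $g_a=\sqrt{1-a^2}\,(a^t)_{0\le t\le T}$, and let $\widehat g_a$ be the same vector in reverse order. Apply Lemma 5 to the union of three families:

- the $g_a$ with $|x|\le\log n$, carrying the measure $dx/(2\pi)$;
- the $\widehat g_a$ with $\log(1+2/\delta)\le|x|\le\log n$, carrying the measure $dx/(2\pi)$ (this family is empty if $\delta=0$);
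- the $f_{\pm\theta}$ with $\theta\in\Theta$, each carrying mass one.

The first two families have total mass at least $\frac1\pi\log n+\frac1\pi\log(1+\delta n)-C$.

Within either of these families, for $b=\tanh(y/2)$,
$$|\langle g_a,g_b\rangle|=\phi(x-y)\,|1-(ab)^n|\le\phi(x-y)(1+|a|^n).$$
Moreover, $\int_{|x|\le\log n}|a|^n\,dx\le C$, because $|a|\le\exp(-e^{-|x|})$.

Wallis' integrals give $\int_{\mathbb R}\sqrt{1-a^2}\,|a|^t\,dx\le C(t+1)^{-1/2}$. Therefore
$$\iint|\langle g_a,\widehat g_b\rangle|\,dx\,dy\le C\sum_{t=0}^T\frac1{\sqrt{(t+1)(n-t)}}\le C.$$
Finally, $|1-ae^{i\theta}|^2=(1-a^2)\sin\theta\cosh(x+x_\theta)$. Summing a geometric series yields
$$\int|\langle g_a,f_{\pm\theta}\rangle|\,dx\le\int\frac{2\,dx}{\sqrt{n\sin\theta\cosh(x+x_\theta)}}\le\frac C{\sqrt{n\sin\theta}},$$
and the same holds for $\widehat g_a$.

We may thus take $R=1+\rho$, where $\rho\ge0$ has integral at most $C(1+\eta)$ over the first two families, and $\rho(f_\theta)=\rho(f_{-\theta})\le C(n\sin\theta)^{-1/2}$. Let $H$ be the contribution of the first two families in Lemma 5, and set $c_\theta=1/R(f_\theta)$. The estimates follow from
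$$\frac{\|g_a\|^2}{1+\rho}\ge1-a^{2n}-\rho.$$

By Carathéodory's theorem, $H$ is a finite non-negative combination of the matrices $g_ag_a^\top$ and $\widehat g_a\widehat g_a^\top$. In the second family, $\widehat g_a$ is proportional to $(a^{-t})_t$ and $1/|a|\le1+\delta$. Hence $H_{st}=\sum_j u_j^2a_j^{s+t}$ for some real $u_j,a_j$ with $|a_j|\le1+\delta$. Take $W=\operatorname{diag}(a_j)$. $\square$

The second component serves many frequencies with one link. It is built from a matrix with rank-one imaginary part, as in Livšic's triangular models [Li].

**Lemma 8.** *Let $\emptyset\ne\Theta\subset\mathcal F$, let $w_\theta>0$ for $\theta\in\Theta$, and put*
$$G_+=\sum_{\theta,\theta'\in\Theta}\sqrt{w_\theta w_{\theta'}}\,\kappa_{\theta\theta'}f_\theta f_{\theta'}^*,\qquad s=\sum_{\theta\in\Theta}\sin\theta.$$
*Then $G=G_++\overline{G_+}$ is the Gram matrix of a reservoir with one link of strength $s$. Its eigenvalues are $e^{\pm i\theta}$, $\theta\in\Theta$, and $\|W\|\le1+2s$. If $\Theta$ is a singleton, then $W$ is a plane rotation.*

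*Proof.* The real matrix $G$ is positive definite on its range $E=E_+\oplus\overline{E_+}$, where $E_+$ is spanned by the $f_\theta$, $\theta\in\Theta$. Both summands reduce $G$ and $P$. On $E\cap\mathbb R^n$, define
$$W=G^{1/2}PG^{-1/2},\qquad u=G^{1/2}e_0.$$
Then $W^tu=G^{1/2}e_t$ for $t\le T$, so the Gram matrix is $G$.

On $E_+$ we have $\operatorname{Im}W=G_+^{-1/2}\operatorname{Im}(G_+P)G_+^{-1/2}$. By (1), this matrix is positive semi-definite of rank one. Its trace is $\operatorname{Im}\operatorname{tr}(P|_{E_+})=s$. By conjugation, $A$ has rank two and norm $s$.

In a Schur basis of $E_+$, the diagonal of $W$ is unitary, and its strictly upper triangular part is that of $2i\operatorname{Im}W$. That part has Frobenius norm at most $2s$, and it vanishes if $\Theta$ is a singleton. $\square$

Below, $m\log(1+y/m)$ is understood to be $0$ when $m=0$.

**Proposition 9.** *Let $\delta\in[0,1]$ and $\varepsilon\in(0,1]$. There is a reservoir with at most $m$ links of strength at most $\varepsilon$, spectral radius at most $1+\delta$, and $\|W\|\le1+\max(\delta,2\varepsilon)$, such that*
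$$d_T\ge\frac1\pi\log n+\frac1\pi\log(1+\delta n)+\frac{2m}\pi\log\Big(1+\frac{\varepsilon n}m\Big)-C\big(1+\min(m,\varepsilon n)\big).$$

*Proof.* If $m=0$, or if $M=\varepsilon n/m<6400$, the third term is absorbed by the error, and Lemma 7 with $\Theta=\emptyset$ suffices. Assume that $m\ge1$ and $M\ge6400$.

**Step 1: the frequencies.** Put $J=\lfloor(M/100)^{1/6}\rfloor\ge2$ and
$$Q=\{j^3:1\le j\le J\}\cup\{\lfloor J^6/j^3\rfloor:1\le j\le J\}.$$
Then $\sum_{q\in Q}q\le3J^6$ and $\sum_{q\in Q}q^{-1/2}\le C$. In each of the two lists, the logarithms of the terms with indices $j$ and $j+1$ differ by at most $4/j$.

For $0\le l<m$, let $\Theta_l$ consist of the two clusters
$$\Big\{\tfrac{2\pi}n(mq+l):q\in Q\Big\},\qquad\Big\{\tfrac{2\pi}n\big(\lfloor n/2\rfloor-mq-l\big):q\in Q\Big\}.$$
The distance of such a frequency from $\{0,\pi\}$ is $\beta=2\pi(mq+r)/n$, where $r\in[0,m)$ is constant on each cluster. In particular, $\beta\le4\pi mq/n<\pi/2$. The sets $\Theta_l$ are disjoint, and
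$$\sum_{\theta\in\Theta_l}\sin\theta\le\frac{24\pi mJ^6}n\le\varepsilon,\qquad\sum_{\theta\in\Theta_l}(n\sin\theta)^{-1/2}\le C.\tag{4}$$

Fix $l$. Let $[x_j,x_j+h_j)$ be the gaps between consecutive points $x_\theta$ within the two clusters. The derivative of $\log\tan(\beta/2)$ with respect to $\log\beta$ is $\beta/\sin\beta\in[1,\pi/2]$. Hence
$$\sum_jh_j\ge2\log(J^6/2)\ge2\log M-C,\qquad\sum_jh_j^2\le C.$$
Discard the last point of each cluster, so that $\Theta_l$ corresponds to the left endpoints $x_j$.

**Step 2: the weights.** Set
$$R_j=\frac1{2\pi}\sum_kh_k\phi(x_j-x_k),\qquad w_j=\frac{h_j}{2\pi R_j}.$$
By Lemma 5, applied to vectors with Gram matrix $(\phi(x_j-x_k))$, these weights are admissible.

Since $|(\log\phi)'|\le\frac12$, for $x$ in the $j$-th gap and $y$ in the $k$-th gap we have
$$\phi(x_j-x_k)\le\phi(x-y)\,\frac{e^{h_j}+e^{h_k}}2.$$
Integrating gives $\sum h_jR_j\le\sum h_je^{h_j}\le\sum h_j+C$. As $1/R_j\ge2-R_j$, it follows that
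$$\sum_jw_j\ge\frac1{2\pi}\sum_jh_j-C\ge\frac1\pi\log M-C.\tag{5}$$

**Step 3: the direct sum.** Apply Lemma 7 to $\Theta=\bigcup_l\Theta_l$, for which $\eta\le Cm$ by (4). Then apply Lemma 8 to each $\Theta_l$, with weights $c_\theta w_\theta$. Admissibility of $w$ gives $G_+\le\sum_{\theta\in\Theta_l}c_\theta f_\theta f_\theta^*$. The direct sum of these $m+1$ reservoirs therefore has Gram matrix at most $I$.

Since $w_\theta\le1$, its trace satisfies
$$\operatorname{tr}H+2\sum_{\theta\in\Theta}c_\theta w_\theta\ge\operatorname{tr}H+2\sum_{\theta\in\Theta}w_\theta-Cm.$$
Now (5) gives the bound on $d_T$. The remaining properties follow from (4) and Lemmas 7 and 8. $\square$

**Theorem 10.** *For all $T\ge1$, $m\ge0$ and $\varepsilon\in(0,\infty]$, with $\bar\varepsilon=\min(\varepsilon,1)$,*
$$D(T,m,\varepsilon)=\frac2\pi\Big(\log n+m\log\Big(1+\frac{\bar\varepsilon n}m\Big)\Big)+O\big(1+\min(m,\bar\varepsilon n)\big).$$
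*In particular, for $m\le T$,*
$$D(T,m,\infty)=\frac2\pi(m+1)\log\frac{T+1}{m+1}+O(m+1).$$

*Proof.* The lower bound is Proposition 9 with $\delta=1$ and strength $\bar\varepsilon$.

For the upper bound, normalise $\lambda_{\max}(G)=1$ and put $\sigma=\min(1,\max(2\varepsilon,1/n))$. Then $1\le n\sigma\le1+2\bar\varepsilon n$, and
$$\mathcal M((\sigma,1])\le\frac2\pi\log\frac1\sigma+C.$$
This follows from Lemma 6(3) if $\sigma<1$, and the band is empty otherwise.

**Case 1: $n\sigma\le m+1$.** Lemma 6(1) gives $\operatorname{tr}G\le\frac2\pi\log n+n\sigma+C$. Here $n\sigma\le1+\min(m,2\bar\varepsilon n)$.

**Case 2: $n\sigma>m+1$.** Apply Lemma 6(1) below $(m+1)/n$, and Lemma 6(2) between $(m+1)/n$ and $\sigma$. This gives
$$\begin{aligned}\operatorname{tr}G&\le\frac2\pi\Big((m+1)\log\frac{n\sigma}{m+1}+\log\frac1\sigma\Big)+C(m+1)\\&\le\frac2\pi\Big(\log n+m\log\frac{n\sigma}{m+1}\Big)+C(m+1).\end{aligned}$$
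In this case $m<2\bar\varepsilon n$, and $n\sigma/(m+1)\le2(1+\bar\varepsilon n/m)$ if $m\ge1$. The claim follows. $\square$

### 3.3. The contractive case

Consider the function $p(z)=(1-z^2)^{-1/2}$. We also write $p\in\mathbb R^n$ for the vector of its first $n$ Taylor coefficients. Its odd entries vanish and $p_{2k}=\binom{2k}k4^{-k}$, so
$$0\le p_t\le(t+1)^{-1/2},\qquad\|p\|^2=\frac1\pi\log n+O(1).\tag{6}$$
This truncated square root is Landau's device [La] for bounding partial sums of bounded analytic functions. We will show that, for a contraction, $\operatorname{tr}G$ exceeds $p^\top Gp$ by essentially no more than $2m\,\lambda_{\max}(G)$.

For $a\in(-1,1)$, put
$$b_a(z)=\frac{z-a}{1-az},\qquad k_a(z)=\frac{\sqrt{1-a^2}}{1-az}.$$
Let $S$ be the nilpotent shift, given by $Se_t=e_{t+1}$ for $t<T$ and $Se_T=0$. Write $S_a=b_a(S)$.

**Lemma 11.** *There are real $n\times n$ matrices $Y_a$ with $\|Y_a\|\le1$ such that*
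$$\int_{-1}^1\big(S_aY_a-Y_aS_a^\top\big)\frac{da}{1-a^2}=\pi\big(pp^\top-I\big).$$

*Proof.* The functions $\frac2{\sqrt\pi}\cos((j+1)\theta)$, with $j\ge0$ even, form an orthonormal basis of $L^2(0,\pi/2)$. So do the functions $\frac2{\sqrt\pi}\sin((k+1)\theta)$, with $k\ge1$ odd. Their inner products define an infinite orthogonal matrix $X$ by
$$X_{kj}=-X_{jk}=\frac2\pi\Big(\frac1{k-j}+\frac1{k+j+2}\Big)\qquad(k\text{ odd},\ j\text{ even}),$$
all other entries being zero.

Let $X(z,w)=\sum_{j,k}X_{kj}z^kw^j$. Put $z=\tanh\alpha$, $w=\tanh\beta$ and $q(x)=x\coth x$. Summing the two terms separately, with $1/(k+j+2)=\int_0^1x^{k+j+1}dx$, gives
$$X(z,w)=\frac2\pi\Big(\frac{\alpha-\beta}{1-zw}+\frac{\alpha/z-\beta/w}{z+w}\Big)=\frac2\pi\,\frac{q(2\alpha)-q(2\beta)}{(z+w)(1-zw)}.$$
The apparent singularities are removable. Therefore
$$\Phi(\alpha,\beta):=\frac{(z-w)X(z,w)}{\cosh\alpha\cosh\beta}=\frac2\pi\tanh(\alpha-\beta)\,\frac{q(2\alpha)-q(2\beta)}{\sinh(\alpha+\beta)}.$$

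We use the classical integrals [GR, §3.98]
$$q(x)=1+\frac\pi2\int_0^\infty\frac{1-\cos\xi x}{\sinh^2(\pi\xi/2)}\,d\xi,\qquad\int_{\mathbb R}\frac{\sin\xi x}{\sinh x}\,dx=\pi\tanh\frac{\pi\xi}2.$$
By Fubini's theorem, they give
$$\int_{\mathbb R}\frac{q(x+y)-q(x-y)}{\sinh x}\,dx=2\pi^2\int_0^\infty\frac{\sin\xi y}{\sinh\pi\xi}\,d\xi=\pi^2\tanh\frac y2.$$
Taking $y=\alpha-\beta$ and $x=\alpha+\beta-2t$, we find
$$\int_{\mathbb R}\Phi(\alpha-t,\beta-t)\,dt=\pi\tanh y\tanh\frac y2=\pi(1-\operatorname{sech}y).\tag{7}$$

The map $f(z)\mapsto k_a(z)f(b_a(z))$ is unitary on the Hardy space of the disc. Hence the coefficient matrix of
$$X_a(z,w)=k_a(z)k_a(w)X(b_a(z),b_a(w))$$
is orthogonal. If $a=\tanh t$, then
$$b_a(z)=\tanh(\alpha-t),\qquad k_a(z)=\frac{\cosh\alpha}{\cosh(\alpha-t)}.$$
Multiplying (7) by $\cosh\alpha\cosh\beta$ thus yields
$$\int_{-1}^1\big(b_a(z)-b_a(w)\big)X_a(z,w)\,\frac{da}{1-a^2}=\pi\Big(p(z)p(w)-\frac1{1-zw}\Big)$$
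for real $z,w\in(-1,1)$.

On compact subsets of the bidisc, $X_a$ is uniformly bounded and $b_a(z)-b_a(w)=O(1-a^2)$. The identity therefore extends to the bidisc, and we may compare Taylor coefficients under the integral. Let $Y_a$ be the leading $n\times n$ block of the coefficient matrix of $X_a$. Multiplication by $b_a$ is lower triangular with leading block $S_a$, so the lemma follows. $\square$

The next lemma uses contractivity to limit the total asymmetry over all time scales. It is a trace-norm relative of Calahan's angle criterion for the natural frequencies of RC–RL networks [Ca].

**Lemma 12.** *If $\|W\|\le1$ and $\operatorname{rank}A\le2m$, then $W_a=b_a(W)$ satisfies*
$$\int_{-1}^1\|W_a-W_a^\top\|_1\,\frac{da}{1-a^2}\le2\pi m.$$

*Proof.* By Fatou's lemma, we may assume that $\|W\|<1$. Write
$$\Lambda=(I-W)(I+W)^{-1}=\Sigma+i\Gamma,$$
with $\Sigma$ and $\Gamma$ Hermitian. Then $\Sigma>0$ and $\operatorname{rank}\Gamma\le2m$. For $\tau=(1-a)/(1+a)$, we have $W_a=2\tau(\tau I+\Lambda)^{-1}-I$. The integral in the statement therefore equals
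$$2\int_0^\infty\|\operatorname{Im}(\tau I+\Lambda)^{-1}\|_1\,d\tau.$$

Put $Q=(\tau I+\Sigma)^{-1/2}$ and $Z=Q\Gamma Q$. Then $\operatorname{Im}(\tau I+\Lambda)^{-1}=-QZ(I+Z^2)^{-1}Q$. Splitting $Z$ into its positive and negative parts gives
$$\|\operatorname{Im}(\tau I+\Lambda)^{-1}\|_1\le\operatorname{tr}\big(Q^2|Z|(I+Z^2)^{-1}\big)=-\frac d{d\tau}\operatorname{tr}\arctan|Z|.$$
The last equality uses $Z'=-\frac12(Q^2Z+ZQ^2)$. Differentiation is legitimate because $Z$ has constant rank, so its non-zero eigenvalues are locally bounded away from zero.

Since $0\le\operatorname{tr}\arctan|Z|\le\pi m$, integration in $\tau$ completes the proof. $\square$

**Theorem 13.** *For all $T\ge1$ and $0\le2m\le T$,*
$$D_{\mathrm c}(T,m)=\frac1\pi\log(T+1)+2m+O(\log(m+2)).$$

*Proof.* **Step 1: the lower bound.** If $m^2>n$, take $m$ rotations at distinct frequencies in $\mathcal F$, using Lemma 8 with weight one. The Gram matrix of their direct sum is a projection of rank $2m$. This suffices, since $\log n\le2\log m$.

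If $m^2\le n$, let $\Theta$ consist of the $m$ frequencies in $\mathcal F$ nearest to $\pi/2$. Then $\eta\le C$. Apply Lemma 7 with $\delta=0$, and add one rotation of weight $c_\theta$ for each $\theta\in\Theta$. The resulting reservoir is a contraction with $G\le I$ and $\operatorname{tr}G\ge\frac1\pi\log n+2m-C$.

**Step 2: reduction to a boundary term.** Let $(W,u)$ be any contractive reservoir with at most $m$ links and $G\le I$. Put $E_a=GS_a-S_a^\top G$. Taking the trace against $G$ in Lemma 11 gives
$$\operatorname{tr}G\le p^\top Gp+\frac1\pi\int_{-1}^1\|E_a\|_1\,\frac{da}{1-a^2}.\tag{8}$$
Since $WK-KS=W^nu\,e_T^\top$,
$$W_aK-KS_a=k_a(W)(WK-KS)k_a(S)=v_ay_a^\top,$$
where $v_a=k_a(W)W^nu$ and $y_a=k_a(S)^\top e_T$. Consequently,
$$E_a=K^\top(W_a-W_a^\top)K-K^\top v_ay_a^\top+y_av_a^\top K.$$
Also, $W_a-W_a^\top=k_a(W)(W-W^\top)k_a(W)^\top$ has rank at most $2m$. Thus
$$\|E_a\|_1\le\|W_a-W_a^\top\|_1+2\|v_a\|\|y_a\|,\qquad\operatorname{rank}E_a\le2m+2.\tag{9}$$

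**Step 3: three estimates.** Write $\ell=1/(1-|a|)$. On each half of $(-1,1)$, the measure $da/(1-a^2)$ is at most $d\ell/\ell$.

First, $S_a+aI=(1-a^2)S(I-aS)^{-1}$ has norm at most $2n/\ell$. Hence $\|E_a\|\le4n/\ell$, and the rank bound gives
$$\|E_a\|_1\le8(m+1)\,n/\ell.\tag{10}$$

Secondly, with $g_a$ as in Lemma 7,
$$v_a=\sum_{j\ge0}a^{jn}W^{(j+1)n}Kg_a,\qquad\|g_a\|^2=\|y_a\|^2=1-a^{2n}.$$
Therefore
$$\|v_a\|\le\frac{\sqrt{1-a^{2n}}}{1-|a|^n},\qquad\|v_a\|\|y_a\|\le2.\tag{11}$$

Thirdly, let $\psi_a(z)=(1-|a|)/(1-az)$, and let $G_a$ be the Gram matrix of the reservoir $(W,\psi_a(W)u)$. As $\psi_a(W)$ is a contraction commuting with $W$, we have $G_a\le G$. The norms $\|W^tk_a(W)u\|$ are non-increasing in $t$, so
$$\|v_a\|^2\le\frac1n\sum_{t=0}^{T}\|W^tk_a(W)u\|^2\le\frac{2\ell}n\operatorname{tr}G_a.\tag{12}$$

In (8), use (10) for $\ell>(m+1)n$. On the remaining range, use (9) and Lemma 12, and bound the boundary term by (11) and (12). We obtain
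$$\operatorname{tr}G\le p^\top Gp+2m+C\log(m+2)+C\sum_\pm\int_1^n\min\Big(1,\sqrt{\tfrac\ell n\operatorname{tr}G_a}\Big)\frac{d\ell}\ell,\tag{13}$$
where $a=\pm(1-1/\ell)$.

Since $G_a\le G$, the last term is at most $C\sqrt{\operatorname{tr}G}$. Hence every reservoir satisfying the assumptions of Step 2 obeys
$$\operatorname{tr}G\le C\big(1+m+p^\top Gp\big).\tag{14}$$

**Step 4: applying the estimate to $G_a$.** Let $\ell\le n$, and let $(h_t)$ be the Taylor coefficients of $\psi_a(z)\sum_{s=0}^Tp_sz^s$. For $t\le T$, (6) gives
$$|h_t|\le\frac1\ell\sum_{s=0}^t\frac{e^{-(t-s)/\ell}}{\sqrt{s+1}}\le\frac C{\sqrt{\ell+t}}.$$
The last inequality is immediate for $t\le\ell$, and follows by splitting the sum at $t/2$ otherwise.

For $t>T$ we have $h_t=a^{t-T}h_T$. Thus
$$\sum_{t>T}h_tW^tu=\frac{a\,h_T}{\sqrt{1-a^2}}\,v_a.$$
This vector has norm at most $C$, by (11) and $|a|^n\le e^{-1}$. Since $\|K\|\le1$, it follows that
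$$p^\top G_ap=\Big\|\sum_{t\ge0}h_tW^tu\Big\|^2\le2\sum_{t=0}^Th_t^2+C\le C\Big(1+\log\frac n\ell\Big).$$

Applying (14) to $G_a$ now gives $\operatorname{tr}G_a\le C(m+1)\sqrt{n/\ell}$. The last term of (13) is therefore at most
$$C\int_1^n\min\big(1,\sqrt{m+1}\,(\ell/n)^{1/4}\big)\frac{d\ell}\ell\le C\log(m+2).$$
Finally, $p^\top Gp\le\|p\|^2$. Normalising $\lambda_{\max}(G)=1$ and using (6) proves the upper bound. $\square$

### 3.4. Consequences for stable and random reservoirs

Reservoirs are commonly normalised so that either the operator norm or the spectral radius is just below one. When links are scarce, these two choices have very different costs.

**Corollary 14.** *Fix $m\ge0$ and $\delta\in(0,1]$. Up to errors bounded in terms of $m$ and $\delta$, the supremum of $d_T$ over reservoirs with at most $m$ links is as follows.*

| Constraint | Supremum of $d_T$ |
|---|---|
| $\lVert W\rVert\le1$ | $\frac1\pi\log T$ |
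| $\lVert W\rVert\le1+\delta$ and spectral radius $<1$ | between $\frac{2m+1}\pi\log T$ and $\frac{2m+2}\pi\log T$ |
| $\lVert W\rVert\le1+\delta$ | $\frac{2m+2}\pi\log T$ |

*Proof.* The first row is Theorem 13, and Theorem 10 gives the other upper bounds. For the third row, apply Proposition 9 with $\varepsilon=\delta/2$. For the second, apply it with the same $\varepsilon$ and with its parameter $\delta$ set to zero. Then multiply $W$ by a number slightly smaller than one, and use the continuity of $d_T$. $\square$

We now return to the dominance ratio of the averaged matrix $B_{T,N}$.

**Corollary 15.** *Consider random reservoirs of any dimension and distribution for which $B_{T,N}$ is finite.*

1. *Among symmetric reservoirs, $\sup 1/r_{T,N}=\frac2\pi\log T+O(1)$.*
2. *Among symmetric contractions, $\sup 1/r_{T,N}=\frac1\pi\log T+O(1)$.*
3. *If $\|A\|\le\varepsilon$ almost surely, then $1/r_{T,N}\le\frac2\pi\log T+C(1+\varepsilon T)$.*

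*Proof.* In finite dimension, the mean of an integrable random vector lies in the convex hull of any set carrying its law. Thus $B_{T,N}$ is a finite convex combination of Gram matrices of realisations satisfying the given constraint. It is therefore the Gram matrix of their direct sum, with rescaled pre-processing vectors.

Direct sums preserve symmetry and both norm constraints. The upper bounds follow from Theorems 10 and 13, using $m\log(1+y/m)\le y$ for the third claim. Deterministic reservoirs give the lower bounds. $\square$

**Remark 16.** The convergence $r_{T,N}\to1$ proved in [Bo] for symmetric Gaussian reservoirs is therefore not forced by symmetry. Other symmetric distributions make the ratio tend to zero, though never faster than $(1+o(1))\,\pi/(2\log T)$.

**Remark 17.** The number of links limits each realisation, but not the average. If $W$ is a plane rotation through a uniformly random angle, then $B_{T,2}$ is a multiple of the identity, although every realisation has $d_T\le2$. This is why Definition 1 concerns individual reservoirs.

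## 4. Concluding remarks and open problems

The value of a one-way link depends on whether the reservoir may amplify. With any fixed margin above norm one, a single link can serve all time scales and contributes about $\frac2\pi\log T$ directions. In a contraction, up to the error in Theorem 13, it does no better than supporting one plane rotation.

Several questions remain. For stable reservoirs with $m\ge1$, Corollary 14 leaves a gap of $\frac1\pi\log T$. When $m$ is at least of order $\bar\varepsilon T$, the error in Theorem 10 is as large as the contribution of the links, so our argument does not identify that contribution sharply. It would also be useful to describe the transition between Theorems 10 and 13 under the constraint $\|W\|\le1+\delta$, with $\delta$ tending to zero as $T$ grows.

Finally, the reservoirs of Proposition 9 are carefully tuned. We do not know whether a simple random low-rank perturbation of a symmetric matrix can gain a positive multiple of $\log T$ directions per link.
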